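# On the Price of Stable Node Identifiers for Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a full Laplacian eigenvector matrix are orthonormal, so they give every node its own identifier. They are neither unique nor stable. Stable, permutation equivariant encodings such as SPE repair both defects, but it has been unclear how much positional information can survive the repair. We determine this trade-off on random $d$-regular graphs, for all architectures and with the sharp leading constant. For an $n$-node encoding of effective rank $R$, where $(\log n)^{\omega(1)}\le R\le n$, the optimal Lipschitz constant with respect to the Laplacian satisfies
$$K^2=(1+o(1))\,\frac{d\,\log_{d-1}n\,\log R}{3\log\log n+\log\log R}.$$
Here the rank is attained up to a factor $1-o(1)$. Exactly orthonormal identifiers can also be made equivariant and stable on almost all regular graphs, at the optimal cost $K=\Theta(\log n/\sqrt{\log\log n})$. For discrete canonical names, the least possible number of names changed by a random edge switch is $\Theta(\log^2 n/\log\log n)$ in expectation. The lower bounds hold because stable encodings are close to linear combinations of subgraph counts. The upper bounds identify each node by the rare subgraphs rooted at it.

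## 1 Introduction

Message-passing networks give the same representation to all nodes of a featureless regular graph (Xu et al., 2019; Morris et al., 2019). The usual remedy is a positional encoding built from Laplacian eigenvectors. When all eigenvectors are used, the node encodings are orthonormal and attention can address each node separately. Orthonormal identifiers are the hypothesis under which Kim et al. (2022) prove that plain transformers are expressive graph models.

Eigenvectors, however, depend on a choice of basis and can change abruptly with the graph. Wang et al. (2022) and Huang et al. (2024) therefore ask that an encoding be permutation equivariant and *stable*, meaning that its change is controlled by the change of the Laplacian.

Huang et al. introduce the architecture SPE and give two guarantees for it. The stability bound depends on the Lipschitz constants of its component networks, while the universality statement leaves those constants unrestricted. Their experiments show that tightening the constants costs expressive power. This leaves a basic question:

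*At a given level of stability, how much can any encoding say about the position of a node? Can it provide the orthonormal identifiers that eigenvectors provide?*

We answer both questions on random regular graphs. These are the standard hard instances, since they have no symmetries and yet message passing learns nothing about their nodes.

**Main contributions.**

- We determine the optimal trade-off between stability and effective rank, including its leading constant (Theorem 3.1). The lower bound assumes nothing about architecture, output dimension or running time.
- We show that every $K$-stable encoding is close to a graph-dependent linear combination of counts of rooted subgraphs with $O(K^2)$ edges (Proposition 3.1).
- We construct exactly orthonormal equivariant identifiers with the optimal order of stability (Theorem 3.2). We also determine the optimal average sensitivity of discrete canonical names (Theorem 3.3).

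## 2 Preliminaries

**Notation.** The degree $d\ge3$ is fixed, and $n\to\infty$ with $N=dn$ even. We put $\Lambda=\log_{d-1}n$. All other logarithms are natural. The constants $c,C>0$ depend only on $d$ and may change between occurrences. "With high probability" (whp) means with probability $1-o(1)$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Z_v$ for row $v$ of $Z$.

**Random regular graphs.** Let $\mathcal G_n$ be the set of simple $d$-regular graphs on $[n]$, with the uniform distribution. A graph with adjacency matrix $A$ has normalized Laplacian $L=I-A/d$.

In the *configuration model*, every node has $d$ half-edges, and a uniform perfect matching $\mathfrak m$ of the $N$ half-edges defines a multigraph. Applying a transposition $\tau$ of two half-edges to $\mathfrak m$ is called a *switch*.

**Permutation equivariance.** A positional encoding (PE) is a map $Z:\mathcal G_n\to\mathbb R^{n\times p}$, for any finite $p$, such that relabeling $G$ by a permutation matrix $P$ replaces $Z(G)$ by $PZ(G)$.

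**Subgraph counts.** For a rooted multigraph $H$, let $\operatorname{inj}(H,v)$ count the embeddings of $H$ in $G$ that send the root to $v$. Embeddings are injective on nodes and half-edges and need not be induced. A *core* is a connected rooted multigraph whose non-root nodes have degree at least two. Define
$$\mathcal S_j(G)=\operatorname{span}\{\operatorname{inj}(H,\cdot): H\text{ is a core with at most }j\text{ edges}\}\subseteq\mathbb R^n .$$

## 3 The Trade-off between Stability and Expressivity

We first quantify the two properties and state the trade-off. We then explain where it comes from, and finally turn to exact identifiers. All proofs are in Appendix A.

### 3.1 Measuring stability and expressivity

**Definition 3.1 (Stability).** A PE is *$K$-stable* if, for all $G,G'\in\mathcal G_n$,
$$\|Z(G)-Z(G')\|_F\le K\|L-L'\|_F .$$

By equivariance, the inequality then holds under every alignment of the two graphs. This is the form in which Huang et al. prove their bound.

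Distinct graphs in $\mathcal G_n$ satisfy $\|L-L'\|_F\ge1/d$. A Hölder bound such as theirs therefore implies Definition 3.1, with a loss of at most a factor $d$. By Lemma A.5, it is also enough to have the inequality on a subset of $\mathcal G_n$ that is closed under relabeling, such as the graphs with a given eigengap.

**Definition 3.2 (Expressivity).** The *effective rank* of $Z$ is
$$\operatorname{erank}(Z)=\|Z\|_F^4/\|ZZ^\top\|_F^2 .$$
A PE is *$R$-expressive on $G$* if $\|Z(G)\|_F^2\ge n$ and $\operatorname{erank}(Z(G))\ge R$.

The first condition fixes the scale. For unit rows, $1/\operatorname{erank}(Z)$ is the mean of $\langle Z_u,Z_v\rangle^2$ over two independent random nodes. A one-hot encoding of $R$ equal classes has effective rank $R$, so $\log_2R$ measures bits of position. Message passing on $\mathcal G_n$ gives effective rank $1$. Orthonormal identifiers give the maximum value $n$.

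**Remark 3.1 (Why typical graphs).** Suppose that $G$ is one switch away from a graph with a fixed-point-free automorphism $P$, and that $Z(G)$ has orthonormal rows. Then $2n=\|Z-PZ\|_F^2\le32K^2/d^2$. Identifiers with $K=o(\sqrt n)$ must therefore fail on such graphs.

### 3.2 The optimal stability constant

Put
$$t_R=\frac{\log R}{3\log\log n+\log\log R},\qquad K_R=\sqrt{d\,\Lambda\,t_R}.$$

**Theorem 3.1 (Sharp trade-off).** *Let $R=R(n)\le n$ satisfy $\log R/\log\log n\to\infty$.*

*(a) If a $K$-stable PE is $R$-expressive with probability bounded away from zero, then $K\ge(1-o(1))K_R$.*

*(b) There is a $(1+o(1))K_R$-stable PE, of dimension $R^{1+o(1)}$, that is $(1-o(1))R$-expressive whp.*

In particular, for fixed $0<a\le1$, effective rank $(1-o(1))n^a$ costs
$$K^2=(a+o(1))\,\frac{d}{4\log(d-1)}\cdot\frac{\log^2n}{\log\log n}.$$
In this range, the squared stability constant is asymptotically linear in the number of bits of position. Part (a) applies to SPE with any choice of component networks.

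### 3.3 Stable encodings count subgraphs

Huang et al. show that a stable encoding can count short cycles. The next result is a converse.

**Proposition 3.1.** *Let $Z$ be $K$-stable and let $1\le j\le\sqrt n$. There is a PE $Y$ such that every column of $Y(G)$ lies in $\mathcal S_j(G)$, and*
$$\mathbb E\|Z(G)-Y(G)\|_F^2\le CK^2n/j .$$

This explains the formula for $K_R$. In a random regular graph, a small core with $t$ independent cycles needs about $t\Lambda$ edges. Up to a factor $C^t$, there are $(t\Lambda^3)^t$ shapes of that size. The factor $t^t$ counts cubic graphs on $2t$ nodes, and $\Lambda^{3t}$ counts the ways to subdivide their edges. Effective rank $R$ needs about $R$ shapes, and solving $(t\Lambda^3)^t=R$ gives $t\sim t_R$.

For the upper bound, we tune the number of edges so that each shape is rare, while a typical node is the root of many shapes. The encoding of a node lists those shapes. An edit affects only the copies that use the edited edge, and the copies are spread almost evenly over the edges.

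### 3.4 Exact identifiers

At $R=n$, Theorem 3.1(b) may leave a few nodes unidentified. They can be repaired at a constant-factor cost.

**Theorem 3.2 (Orthonormal identifiers).** *There is a PE of dimension $n^{O(1)}$ that is $O(\log n/\sqrt{\log\log n})$-stable and satisfies $Z(G)Z(G)^\top=I$ whp. This order of stability is optimal.*

For such an encoding, $A_{uv}=\langle(AZ)_u,Z_v\rangle$. After one round of message passing, the multiset of node states therefore determines the graph up to isomorphism.

We can also ask for discrete identifiers. A *naming* equivariantly assigns a name from a finite set to each node of each $d$-regular multigraph on $[n]$. Its *sensitivity* is the expected number of nodes whose names differ between $\mathfrak m$ and $\tau\mathfrak m$, where $\mathfrak m$ and $\tau$ are uniform.

**Theorem 3.3 (Canonical names).** *Among namings that are injective on almost all graphs in $\mathcal G_n$, the least sensitivity is $\Theta(\log^2n/\log\log n)$. Names of $O(\log n)$ bits suffice.*

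## 4 Related Works

**Positional encodings.** Lim et al. (2023) introduced sign and basis invariant networks. Wang et al. (2022), Huang et al. (2024) and Kanatsoulis et al. (2025) prove stability bounds for particular architectures. Zhang et al. (2024) and Hordan et al. (2026) compare spectral methods with the Weisfeiler–Leman hierarchy. Yan et al. (2026) bound node localization by distance and spectral features, and Nerem et al. (2026) study uniformly Lipschitz networks with random features. These works concern specified model classes, whereas we optimize over all equivariant maps.

**Identifying the nodes of random graphs.** Bollobás (1982a) distinguishes the nodes of a random regular graph by their distance sequences, without a stability requirement. Goldreich and Wigderson (2021) study robust asymmetry of individual graphs. Our construction is closest to that of Barak et al. (2019), who match correlated Erdős–Rényi graphs using large families of individually rare subgraphs. We take that idea from them. Our problem additionally requires a family of asymptotically extremal size and an even load on the edges. The weight function in Lemma A.2 is of the kind used by Shelah and Spencer (1988).

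**Symmetry and sensitivity.** Low-degree approximation has long been combined with symmetry to bound influences (Bourgain and Kalai, 1997; Friedgut, 1999) and distortion (Khot and Naor, 2006). Equivariant polynomials are related to subgraph counts by Puny et al. (2023). Average sensitivity of graph algorithms was introduced by Varma and Yoshida (2021). We also borrow Lipschitz extension of graph statistics from differential privacy (Kasiviswanathan et al., 2013) and min-wise hashing from Broder (1997).

## 5 Conclusion

On almost all regular graphs, equivariant node identifiers need only polylogarithmic stability constants. For effective rank beyond polylogarithmic, the optimal constant is determined asymptotically by how many subgraph shapes of a given size the graph contains.

The results are asymptotic and concern fixed degree. The constructions are existence proofs: they search for subgraphs with up to $\Theta(\log^2n/\log\log n)$ edges, and the continuous ones use Kirszbraun's theorem. We do not know whether a polynomial-time encoding attains the same bounds, or whether exact orthonormality is possible with the leading constant of Theorem 3.1.

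## A Deferred Proofs

**Basic conventions.** The configuration model is simple with probability bounded away from zero, and conditioned on being simple it is uniform on $\mathcal G_n$ (Wormald, 1999). Events that hold whp therefore transfer to $\mathcal G_n$. We write $L=I-A/d$ also for multigraphs and irregular graphs.

A *piece* is a partial matching of the half-edges, viewed as a multigraph on the nodes that it touches. A fixed piece with $e\le\operatorname{polylog}n$ edges lies in $\mathfrak m$ with probability $(1+O(e^2/n))N^{-e}$.

A piece $U'\supseteq U$ is a *closed $(e,x)$-extension* of $U$ if it has $e$ new edges and $e-x$ new nodes, and every new node has degree at least two.

Under the hypothesis of Theorem 3.1,
$$t_R\to\infty,\qquad C^{t_R}=R^{o(1)},\qquad \Lambda=R^{o(1)},\qquad (t_R\Lambda^3)^{t_R}=R^{1+o(1)}.\tag{1}$$
The auxiliary Lemmas A.5–A.7 are proved in Section A.6.

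### A.1 Proof of Proposition 3.1

Extend $Z$ to multigraphs by Lemma A.5. Let $\Pi_j$ be the orthogonal projection onto the span of the functions $\mathbf 1[U\subseteq\mathfrak m]$, where $U$ is a piece with at most $j$ edges. Put $Y=\Pi_jZ$, entry by entry.

With probability $1-O(1/n)$, a random switch involves four distinct nodes, and then $\|A-A'\|_F^2=8$. In all cases this quantity is bounded. Lemma A.6 therefore gives, in the configuration model,
$$\mathbb E\|Z-Y\|_F^2\le(1+o(1))\frac N{8j}\cdot\frac{8K^2}{d^2}=(1+o(1))\frac{K^2n}{dj}.\tag{2}$$
Conditioning on simplicity costs a constant factor.

It remains to locate the columns of $Y$. The projection $\Pi_j$ commutes with all permutations of half-edges. Hence $Y$ is equivariant under the group that permutes the nodes and the half-edges at each node.

Write $Y_v=\sum_Uc_{v,U}\mathbf 1[U\subseteq\mathfrak m]$ and average the coefficients over this group. They then depend only on the isomorphism type of $U\cup\{v\}$ rooted at $v$. So each column of $Y$ is a linear combination of vectors $\operatorname{inj}(H,\cdot)$, where $H$ has at most $j$ edges.

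We show that these vectors lie in $\mathcal S_j(G)$ for every $d$-regular multigraph $G$, by induction on the number of nodes of $H$. If $H$ is not a core, one of two cases applies.

- Suppose $H=H_1\sqcup H_2$, with the root in $H_1$. Then
$$\operatorname{inj}(H_1,v)\operatorname{inj}(H_2)=\operatorname{inj}(H,v)+\sum_{H'}\operatorname{inj}(H',v),$$
where $H'$ runs over the ways to glue $H_2$ to $H_1$ along at least one node. The unrooted count $\operatorname{inj}(H_2)$ does not depend on $v$.

- Suppose $H$ is $H_1$ with a non-root leaf attached at $y$. Extend an embedding of $H_1$ along an unused half-edge at the image of $y$. This reaches either a new node or an old one, so
$$(d-\deg_{H_1}y)\operatorname{inj}(H_1,v)=\operatorname{inj}(H,v)+\sum_{y'\in V(H_1)}\operatorname{inj}(H_1+yy',v).$$

In both identities, every rooted graph other than $H$ has fewer nodes than $H$ and at most $j$ edges. ∎

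### A.2 Proof of Theorem 3.1(a)

Fix $0<\varepsilon<1$ and put $j=\lfloor(1-\varepsilon)\Lambda t_R\rfloor$.

**Lemma A.1.** *In the configuration model, $\dim\mathcal S_j\le R^{1-\varepsilon/3}$ whp.*

*Proof.* Let $t_1=\lfloor(1-\varepsilon/2)t_R\rfloor$. An embedded core of cycle rank $t\ge1$ contains a closed $(e,t-1)$-extension of the empty piece, obtained by repeatedly deleting leaves. By Lemma A.7, the probability that some core with at most $j$ edges and cycle rank above $t_1$ embeds is at most
$$2j\,(d-1)^j\sum_{x\ge t_1}(Cj^3/n)^x\le n^{-(\varepsilon/2-o(1))t_R}=o(1).$$
A core that does not embed has count zero. It therefore suffices to count the cores of cycle rank $t\le t_1$. For $t=0$, the only core is a single node.

For $t\ge1$, suppress the non-root nodes of degree two. If $a$ nodes remain, then $2(a+t-1)\ge3(a-1)+1$. So there are at most $2t$ nodes and at most $3t$ edges. The core is specified by:

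- a rooted spanning tree of the suppressed graph, in at most $4^{2t}$ ways;
- a multiset of $t$ further edges, in at most $\binom{4t^2+t}{t}\le(Ct)^t$ ways;
- the lengths of the subdivided edges, in at most $(Cj/t)^{3t}$ ways.

This gives at most $(Cj^3/t^2)^t$ cores, a bound that increases with $t$ in our range. By (1), the total is at most $(Ct_1\Lambda^3)^{t_1}=R^{1-\varepsilon/2+o(1)}$. ∎

We may assume $K\le K_R$. Extend $Z$ to multigraphs and let $Y=\Pi_jZ$, as in Section A.1. Let $\mathcal E$ be the set of simple matchings on which $Z$ is $R$-expressive. Its probability is bounded away from zero.

Let $g(\mathfrak m)$ be the least number of switches that take $\mathfrak m$ into $\mathcal E$. Lemma A.6 at degree zero gives $\operatorname{Var}g\le N/8$. Since $g$ vanishes on $\mathcal E$, it follows that $\mathbb Eg=O(\sqrt n)$. So whp there is $\mathfrak m'\in\mathcal E$ within $n^{2/3}$ switches of $\mathfrak m$. Adjacency entries are bounded by $d$, and hence
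$$\|Z(\mathfrak m)-Z(\mathfrak m')\|_F^2\le CK^2n^{2/3}=o(n).$$

By Section A.1 and Lemma A.1, $Y(\mathfrak m)$ has rank $r\le R^{1-\varepsilon/3}$ whp. By Cauchy–Schwarz, the $r$ largest squared singular values of $Z(\mathfrak m')$ sum to at most $\sqrt{r/R}\,\|Z(\mathfrak m')\|_F^2$. The Eckart–Young theorem then gives
$$\|Z(\mathfrak m')-Y(\mathfrak m)\|_F^2\ge(1-o(1))n.$$
Consequently $\|Z(\mathfrak m)-Y(\mathfrak m)\|_F^2\ge(1-o(1))n$ whp. Comparing with (2),
$$K^2\ge(1-o(1))\,dj=(1-\varepsilon-o(1))K_R^2 .$$
Since $\varepsilon$ was arbitrary, this proves (a). ∎

### A.3 Proof of Theorem 3.1(b)

Fix $0<\varepsilon\le1/400$ and put $t=\lceil(1+3\varepsilon)t_R\rceil$. Implicit constants in this section may depend on $\varepsilon$.

**Step 1: The shapes.** Call a simple cubic graph on $2t$ nodes a *frame* if:

- it has no triangle and no nontrivial automorphism;
- every set $S$ of at most $18$ nodes spans at most $|S|$ edges;
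- every set $S$ of at most $t$ nodes has edge boundary $|\partial S|\ge|S|/6$.

A random cubic graph is triangle-free with probability bounded away from zero, and it has the other properties whp (Bollobás, 1982b, 1988; Wormald, 1999). The number of non-isomorphic frames is therefore at least
$$\frac{c\,(6t-1)!!}{6^{2t}(2t)!}\ge(ct)^t.$$
The conditions also imply $|\partial S|\ge4$ whenever $3\le|S|\le t$.

Let $\ell$ be the least integer for which
$$\nu_0:=(d-1)^{\ell-t}(d-2)^{2t}N^{-t}\ \ge\ nR^{-1-2\varepsilon}.$$
Then $\ell=t\Lambda+O(t+\Lambda)=(1+o(1))t\Lambda$.

A *shape* is obtained from a frame by replacing its $3t$ edges with paths of total length $\ell$, each of length within a factor $1\pm\frac1{200}$ of $\ell/3t$. A shape has $\ell-t$ nodes and no nontrivial automorphism. Different choices of frame and lengths give non-isomorphic shapes.

To count the choices of lengths, start from nearly equal lengths and add a zero-sum integer vector in $[-a,a]^{3t}$, where $a=\lfloor\Lambda/1000\rfloor$. Zero is the most frequent sum, so there are at least $(2a+1)^{3t}/(6at+1)$ such vectors. We can thus fix a family $\mathcal H$ of
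$$p=\lceil(ct\Lambda^3)^t/\Lambda\rceil=R^{1+3\varepsilon+o(1)}$$
non-isomorphic shapes. Number the $2\ell$ half-edges of each shape, and call the node of the first half-edge its *root*.

A *witness* is a copy of a member of $\mathcal H$. Counting embeddings shows that every shape has the same expected number of copies,
$$\nu=(1+O(\ell^2/n))\nu_0=\Theta(nR^{-1-2\varepsilon}).$$
The expected number of witnesses rooted at a given node is
$$M=p\nu/n=R^{\varepsilon+o(1)}.$$
In particular, $M$ exceeds every fixed power of $\log n$.

**Step 2: Shapes are balanced.** Put $\omega=(t+1)/\ell$. For a graph $F$, define
$$\delta(F)=|V(F)|-|E(F)|+\omega|E(F)|.$$
Every shape $H$ has $\delta(H)=1$. Call a tree *small* if it has fewer than $\ell/30t$ edges.

**Lemma A.2.** *If $F$ is a nonempty proper subgraph of a shape and is not a small tree, then $\delta(F)\ge1.03$.*

*Proof.* A tree has $\delta=1+\omega|E(F)|$. This is at least $1$, and at least $1+\frac1{30}$ if the tree is not small. Since $\delta$ is additive over components, it remains to treat a connected $F$ that contains a cycle.

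Deleting a leaf decreases $\delta$. We may therefore assume that $F$ is a union of $f$ whole paths, on a set $S$ of at least three frame nodes. For large $n$, each path contributes $\frac13\pm\frac1{300}$ to $\omega|E(F)|$.

Suppose $|S|\le t$. Then $b=3|S|-2f\ge|\partial S|\ge\max\{4,|S|/6\}$, and so $f\le9b$. Thus
$$\delta(F)\ge|S|-\tfrac23f-\tfrac f{300}\ge b\left(\tfrac13-\tfrac9{300}\right)>1.2 .$$

Otherwise, let $S'$ be the complement of $S$ and let $f'=3t-f\ge1$. Every frame edge meeting $S'$ is missing from $F$, so $2f'\ge3|S'|+|\partial S'|\ge\frac{19}6|S'|$. Comparing with $\delta(H)=1$,
$$\delta(F)-1\ge\left(\tfrac23-\tfrac1{300}\right)f'-|S'|\ge\left(\tfrac23-\tfrac1{300}-\tfrac{12}{19}\right)f'>0.03 .\qquad∎$$

**Step 3: Pairs of witnesses.** Let $W\ne W'$ be witnesses with a common node. Call $W'$ *loose* with respect to $W$ if their common nodes and edges form a small tree. Otherwise call it *tangled*.

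**Lemma A.3.** *Condition on a fixed witness $W$ lying in $\mathfrak m$, and let $H\in\mathcal H$.*

*(i) The expected number of tangled witnesses, of all shapes, is at most $n^{-1/100}$.*

*(ii) Let $h$ be a half-edge at a node of $W$, and let $i\le2\ell$. The expected number of loose copies of $H$ whose $i$-th half-edge is $h$ is at most $(1+O(\ell^2/n))\nu/N$.*

*(iii) The expected number of copies of $H$ that share no node with $W$ is at most $2\nu$.*

*Proof.* (i) If $W'$ is tangled, then $W\cup W'$ is a closed $(e,x)$-extension of $W$ with $e\le\ell$. By Lemma A.2,
$$\omega e-x=\delta(W')-\delta(W\cap W')\le-0.03 .$$
The union is a subdivision of a multigraph with minimum degree at least three and at most $3(t+x)$ edges. Any witness inside it is a union of subdivided edges, so it contains at most $8^{t+x}$ witnesses. By Lemma A.7, the expectation is at most
$$\sum_{e,x}2\cdot8^{t+x}(d-1)^e\left(\frac{C\ell^3}{x^2n}\right)^x,\tag{3}$$
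where the sum is over $e\le\ell$ and $\omega e+0.03\le x\le\ell$.

Since $(d-1)^\ell=n^{(1+o(1))t}$, the terms with $x>2t$ total at most $n^{-(1-o(1))t}$.

For $x\le2t$, put $\beta=(d-1)^{1/\omega}=n^{1+o(1)}$, so that $(d-1)^e\le\beta^{x-0.03}$. The definitions of $\nu_0$, $M$ and $p$, together with $M\ge t\Lambda^4$, give
$$\beta^{t+1}=(d-1)^\ell\le C^tn^{t+1}\frac Mp\le\left(\frac{Cn}{t\Lambda^3}\right)^{t+1}M^2 .$$
Each remaining term of (3) is therefore at most
$$2\cdot8^t\beta^{-0.03}\left(\frac{CM^{2/t}t^2}{x^2}\right)^x\le\beta^{-0.03}C^tM^4\le n^{-0.02+o(1)} .$$
Here we used $(t/x)^{2x}\le\exp(t)$ and $\varepsilon\le1/400$. There are only polylogarithmically many terms, which proves (i).

(ii) Let $y$ be the node of $H$ that carries the $i$-th half-edge. Choose a spanning tree of the frame. From each of the other $t+1$ paths, omit one edge at distance more than $\ell/30t$ from $y$. This leaves a spanning tree of $H$. In a loose copy, no omitted edge belongs to $W$.

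Give each node of $H$ a reference half-edge. At $y$ it is the $i$-th half-edge. At any other node it is the half-edge pointing towards $y$ in the tree. A *route* assigns distinct nonzero offsets modulo $d$, relative to the reference, to the other half-edges at each node. There are $(d-1)^{\ell-t}(d-2)^{2t}$ routes.

Given a route, start at $h$ and follow the tree, revealing pairs of $\mathfrak m$ as needed. This determines the image of every half-edge of $H$. For the result to be a loose copy, the images of the $t+1$ omitted edges must be disjoint pairs of unrevealed half-edges, and all of them must lie in $\mathfrak m$. The conditional probability of this is at most $(N-4\ell)^{-t-1}$. Summing over routes gives $(1+O(\ell^2/n))\nu_0/N$.

(iii) Conditioning on $W$ multiplies the probability of a disjoint copy by $1+O(\ell^2/n)$. ∎

Let $X_{i,h}$ count the witnesses whose $i$-th half-edge is $h$. By symmetry, its mean is $M/d$. Lemma A.3 gives
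$$\mathbb EX_{i,h}^2\le\frac Md\left(1+n^{-1/100}+(1+O(\ell^2/n))\frac Md\right),$$
so $\operatorname{Var}X_{i,h}=O(M)$. Summing standard deviations gives the first two statements below. The third follows from Lemma A.3 by summing over $i$ and $h$.

- **(W1)** The number $X_v$ of witnesses rooted at $v$ has mean $M$ and variance $O(M)$.
- **(W2)** The number of witnesses using a given half-edge has mean $2\ell M/d$ and variance $O(\ell^2M)$.
- **(W3)** Given a witness, the expected number of other witnesses of the same shape is at most $3\nu+n^{-1/100}$. The expected number with the same shape and root is $O(\nu/n)+n^{-1/100}=o(1)$.

We will also use an elementary bound. If $X\ge0$ has mean $\mu$ and $0<\eta\le1$, then
$$\mathbb E\big[X\,\mathbf 1[X>(1+\eta)\mu]\big]\le\frac{2\operatorname{Var}X}{\eta^2\mu}.\tag{4}$$

**Step 4: The encoding.** For any simple graph $G$ on $[n]$, define
$$Z^0(G)_{v,H}=M^{-1/2}\,\mathbf 1[G\text{ contains a copy of }H\text{ rooted at }v],\qquad H\in\mathcal H .$$
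Call an edge *overloaded* if it lies in more than $\kappa=(1+\varepsilon)2\ell M/d$ witnesses. Let $\mathcal D$ be the set of simple graphs, not necessarily regular, with no overloaded edge.

Take $G,G'\in\mathcal D$, with edge sets $E,E'$. Each entry on which their encodings differ yields a distinct witness, in $G$ or in $G'$, that uses an edge of $E\triangle E'$. Therefore
$$\|Z^0(G)-Z^0(G')\|_F^2\le\frac\kappa M|E\triangle E'|=(1+\varepsilon)\,d\ell\,\|L-L'\|_F^2 .$$
Extend $Z^0|_{\mathcal D}$ by Lemma A.5 to a map $Z^1$ on all graphs.

Put $\sigma^2=\max\{1,nR^{-1-\varepsilon}\}$, and obtain $Z$ from $Z^1$ by truncating singular values at $\sigma$. Truncation is the Frobenius projection onto the convex set $\mathcal B=\{X:\|X\|\le\sigma\}$. It is $1$-Lipschitz and commutes with row permutations. Hence $Z$ is a $\sqrt{(1+\varepsilon)d\ell}$-stable PE.

We claim that the following hold whp for a random $G\in\mathcal G_n$.

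*First, $\|Z^1(G)-Z^0(G)\|_F^2=o(n)$.* By (W2), Chebyshev's inequality and (4), there are $O(n/M)$ overloaded edges in expectation, and $O(n\ell)$ witnesses use one. Deleting these edges gives a graph $G_0\in\mathcal D$. Both $Z^1(G)$ and $Z^0(G)$ have expected squared distance $O(n\ell/M)=o(n)$ from $Z^1(G_0)=Z^0(G_0)$.

*Second, $\|Z^0(G)\|_F^2=(1+o(1))n$.* By (W1), there are $(1+o(1))nM$ witnesses. By (W3), only $o(nM)$ of them share both shape and root with another.

*Third, $Z^0(G)$ is within Frobenius distance $o(\sqrt n)$ of $\mathcal B$.* Set to zero the rows with $X_v>(1+M^{-1/4})M$ and the columns of shapes with more than $\sigma^2$ copies. By (W1) and (4), the rows account for $O(n\sqrt M)$ witnesses in expectation. By (W3) and Markov's inequality, the columns account for at most
$$nM\,\frac{3\nu+n^{-1/100}}{\lfloor\sigma^2\rfloor}=o(nM)$$
witnesses in expectation. So the change has squared norm $o(n)$. A zero-one matrix with at most $a$ ones per row and $b$ per column has operator norm at most $\sqrt{ab}$. The remaining matrix thus has norm at most $(1+o(1))\sigma$, and rescaling it proves the claim.

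Together, these give $\|Z(G)-Z^0(G)\|_F=o(\sqrt n)$. We have shown that
$$\|Z(G)\|\le\sigma\ \text{ always},\qquad\|Z(G)\|_F^2\ge(1-o(1))n\ \text{ whp}.\tag{5}$$
Hence, whp,
$$\operatorname{erank}(Z)\ge\|Z\|_F^2/\sigma^2\ge(1-o(1))\min\{n,R^{1+\varepsilon}\}\ge(1-o(1))R .$$
The PE $(1+\varepsilon)Z$ also meets the normalization of Definition 3.2 whp. Its squared stability constant is $(1+\varepsilon)^3(1+3\varepsilon+o(1))K_R^2$. Letting $\varepsilon\to0$ sufficiently slowly proves (b). ∎

### A.4 Proof of Theorem 3.2

Optimality is Theorem 3.1(a) with $R=n$. For the construction, we describe each node as the midpoint of many pairs of other nodes.

Put $s=\lfloor\Lambda/20\rfloor$ and $D=(d-1)^{2s-3}$. Let $\mathcal P_v$ be the set of ordered pairs $(u,u')$ that are joined by a path of length $2s$, and for which every such path has midpoint $v$. Paths do not repeat nodes. The sets $\mathcal P_v$ are pairwise disjoint.

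**Lemma A.4.** *(i) In a $d$-regular multigraph, each node occurs in at most $CD$ pairs of $\bigcup_v\mathcal P_v$. If two such multigraphs differ in $k$ edges, then $\sum_v|\mathcal P_v\triangle\mathcal P'_v|\le CsDk$.*

*(ii) There is a constant $q$ such that the following holds whp on $\mathcal G_n$. Every $v$ has $|\mathcal P_v|\ge D$. There is a doubly stochastic matrix $Q$, with all entries of $Q^q$ at most $2/n$, such that every vector $\xi\ge0$ satisfies*
$$\frac1{|\mathcal P_v|}\sum_{(u,u')\in\mathcal P_v}(\xi_u+\xi_{u'})\le C(Q\xi)_v\quad\text{for all }v.\tag{6}$$

*Proof.* (i) At most $CD$ paths of length $2s$ start at a given node, and at most $CsD$ use a given edge. A pair changes its membership only if one of its paths, in either graph, uses an edited edge.

(ii) A ball of radius $2s$ with two independent cycles contains a closed $(e,1)$-extension of the empty piece with $e\le8s+2$. By Lemma A.7, this has probability at most $n^{-0.6+o(1)}$. Assume from now on that every such ball has at most one cycle.

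Work in the ball of radius $2s$ around $v$. Since $d\ge3$, some edge at $v$ is a bridge with a tree beyond it. Let $u$ be any of the $(d-1)^{s-1}$ nodes of that tree at distance $s$ from $v$.

At least $(d-1)^{s-2}$ nodes $u'$ are endpoints of paths of length $s$ from $v$ that avoid this bridge. Indeed, if $v$ is not on the cycle, there is a second such bridge. If it is, take one step along the cycle and then leave it.

Every path of length $2s$ from $u$ to $u'$ stays in the ball, so it begins with the unique path from $u$ to $v$. Hence $(u,u')\in\mathcal P_v$, and $|\mathcal P_v|\ge D$.

Let $Q_{vu}$ be the probability that an $s$-step non-backtracking walk from $v$ ends at $u$. This matrix is symmetric and stochastic. If $u$ occurs in a pair of $\mathcal P_v$, then $Q_{vu}\ge c(d-1)^{-s}$, and $u$ occurs in at most $C(d-1)^s$ such pairs. This proves (6).

The non-backtracking count matrices satisfy $A_1=A$, $A_2=A^2-dI$ and $A_{i+1}=AA_i-(d-1)A_{i-1}$. By Friedman (2008), whp every nontrivial eigenvalue $\lambda$ of $A$ has $|\lambda|\le2\sqrt{d-1}+o(1)$. The roots of $z^2-\lambda z+d-1$ then have modulus at most $\sqrt{d-1}+o(1)$. So the nontrivial eigenvalues of $Q$ have modulus at most $n^{-c}$, and any integer $q\ge1/c$ works. ∎

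Let $Z$ be the PE satisfying (5) for $R=n$ and $\varepsilon=1/400$. Then $\sigma=1$, so $Z(G)$ is always a contraction. Let $\mathcal T\subseteq\mathcal G_n$ consist of the graphs satisfying Lemma A.4(ii) and $\|Z(G)\|_F^2\ge(1-\eta)n$, for a small constant $\eta$ chosen below. This set is closed under relabeling and has probability $1-o(1)$.

For any contraction-valued equivariant map $X$ on $\mathcal T$, define
$$Y_{(u,u')}=X_u\otimes X_{u'},\qquad X^+_v=|\mathcal P_v|^{-1/2}\sum_{w\in\mathcal P_v}Y_w\otimes Y_w .$$
In matrix form, $X^+=T\,Y^{(2)}$. Here $Y^{(2)}$ has rows $Y_w\otimes Y_w$, and row $v$ of $T$ is the normalized indicator of $\mathcal P_v$. The rows of $T$ have disjoint supports, so $TT^\top=I$. The map $X^+$ is equivariant.

**The defect is averaged.** Put $\xi_v=1-\|X_v\|^2$. The matrix $Y=X\otimes X$ is a contraction, so its Gram matrix is $\Gamma=I-E$ with $0\preceq E\preceq I$. The Gram matrix of $Y^{(2)}$ is the entrywise square
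$$\Gamma\circ\Gamma=I-2\operatorname{diag}(E)+E\circ E.$$
The Schur product theorem gives
$$I-2\operatorname{diag}(E)\preceq\Gamma\circ\Gamma\preceq\Gamma\circ I\preceq I .$$
For $w=(u,u')$ we have $E_{ww}\le\xi_u+\xi_{u'}$. Conjugating by $T$ and applying (6),
$$0\preceq I-X^+(X^+)^\top\preceq C\operatorname{diag}(Q\xi).\tag{7}$$
In particular, $X^+$ is a contraction, and its defect vector is at most $CQ\xi$.

**Stability is preserved.** Let primes refer to a second graph in $\mathcal T$. For a contraction $Y$ and any vectors $a_w$, we have $\|\sum_wa_w\otimes Y_w\|^2\le\sum_w\|a_w\|^2$. Apply this to both terms of
$$Y_w\otimes Y_w-Y'_w\otimes Y'_w=(Y_w-Y'_w)\otimes Y_w+Y'_w\otimes(Y_w-Y'_w).$$
Also, $\|Y_w-Y'_w\|\le\|X_u-X'_u\|+\|X_{u'}-X'_{u'}\|$. By (6) and double stochasticity,
$$\|T(Y^{(2)}-Y'^{(2)})\|_F^2\le\sum_v\frac4{|\mathcal P_v|}\sum_{w\in\mathcal P_v}\|Y_w-Y'_w\|^2\le C\|X-X'\|_F^2 .$$
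Moreover, $\|T_v-T'_v\|^2\le|\mathcal P_v\triangle\mathcal P'_v|/D$. Lemma A.4(i) therefore gives $\|T-T'\|_F^2\le Cs\|L-L'\|_F^2$. Since $Y'^{(2)}$ is a contraction, passing from $X$ to $X^+$ turns a stability constant $K$ into at most $C(K+\sqrt\Lambda)$.

**Conclusion.** Apply the operation $q$ times to $Z$, and call the result $B$. It has dimension $n^{O(1)}$ and is $O(K_n)$-stable on $\mathcal T$.

The defect vector $\xi$ of $Z$ sums to at most $\eta n$. Iterating (7) gives
$$0\preceq I-BB^\top\preceq C^q\operatorname{diag}(Q^q\xi)\preceq2C^q\eta\,I .$$
Choose $\eta=1/(4C^q)$. All $n$ singular values of $2B$ are then at least $1$. Truncating them at $1$ gives orthonormal rows, with at most twice the stability constant of $B$. Finally, extend from $\mathcal T$ to $\mathcal G_n$ by Lemma A.5. ∎

### A.5 Proof of Theorem 3.3

**Lower bound.** Let a naming have sensitivity $S$, and let $Z$ be its one-hot encoding. Then $\mathbb E\|Z(\mathfrak m)-Z(\tau\mathfrak m)\|_F^2=2S$.

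Take $j$ as in Section A.2, with $R=n$ and $\varepsilon=1/2$. The argument of Section A.1 places the columns of $\Pi_jZ$ in $\mathcal S_j$. By Lemma A.1, $\Pi_jZ$ has rank $o(n)$ whp. With probability bounded away from zero, $Z$ has orthonormal rows. Lemma A.6 therefore gives
$$cn\le\mathbb E\|Z-\Pi_jZ\|_F^2\le CnS/j .$$
Thus $S\ge cj=\Omega(\log^2n/\log\log n)$.

**Upper bound.** Take the family $\mathcal H$ of Section A.3, with $R=n$ and $\varepsilon=1/400$, and order it. Name each node by the first shape that has a copy rooted there. Leave the node blank if there is none.

If a switch changes the name of $v$, then in one of the two matchings the first shape at $v$ is absent from the other. The pair $(\mathfrak m,\tau\mathfrak m)$ is exchangeable, and $\tau$ touches a fixed copy with probability at most $4\ell/N$. So the sensitivity is at most $8\ell/d$.

Next, erase every name that is shared by two or more nodes. Changing one name before this erasure changes at most three names after it. We obtain a partial naming $f$ with sensitivity $O(\ell)$ that is always injective on its named nodes.

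By (W1) and (W3), the expected number of blank nodes is at most
$$O(n/M)+nM(3\nu+n^{-1/100})=o(n),$$
because $M=n^{\varepsilon+o(1)}$ and $\nu=\Theta(n^{-2\varepsilon})$.

We now name the remaining nodes. Given an injective partial naming $f$, put
$$\mathcal N_v=\{(f(u),f(u')):(u,u')\in\mathcal P_v,\ u\text{ and }u'\text{ both named}\}.$$
These sets are pairwise disjoint. Independently of the graph, choose $\theta$ uniformly in $[\frac14,\frac12]$ and a uniform ordering of all pairs of names. If $|\mathcal N_v|\ge\theta D$, let $f^+(v)$ be the first element of $\mathcal N_v$. Otherwise leave $v$ blank. Then $f^+$ is again equivariant and injective on its named nodes.

Consider two multigraphs one switch apart. The threshold separates $|\mathcal N_v|$ from $|\mathcal N'_v|$ with probability at most $4|\mathcal N_v\triangle\mathcal N'_v|/D$. If both sizes are at least $D/4$, the same bound holds for the probability that the first elements differ.

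If $f$ differs at $k$ nodes, Lemma A.4(i) gives $\sum_v|\mathcal N_v\triangle\mathcal N'_v|\le CD(k+s)$. Hence a sensitivity $S$ for $f$ becomes at most $C(S+s)$ for $f^+$, on average over the random choices. Fix choices that achieve this bound.

Suppose the graph satisfies Lemma A.4(ii), and let $\xi$ indicate the nodes left blank by $f$. If $f^+$ leaves $v$ blank, at least half of the pairs in $\mathcal P_v$ contain a blank node. By (6), the new indicator vector is at most $CQ\xi$. After $q$ rounds, each of its entries is at most $2C^q\sum_u\xi_u/n$. This is $o(1)$ whp, so every node is named.

The final sensitivity is $O(\ell+s)=O(\log^2n/\log\log n)$. Each name is a tuple of $2^q$ members of $\mathcal H$, and so has $O(\log n)$ bits. ∎

### A.6 Auxiliary results

**Lemma A.5 (Equivariant extension).** *Let $\mathcal D$ be a set of symmetric $n\times n$ matrices that is closed under conjugation by permutations. Every equivariant map $\mathcal D\to\mathbb R^{n\times p}$ that is $K$-Lipschitz in the Frobenius norm has an equivariant $K$-Lipschitz extension to all symmetric matrices.*

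*Proof.* Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Take such an extension $\tilde Z$ and average $P^\top\tilde Z(PLP^\top)$ over all permutation matrices $P$. ∎

**Lemma A.6 (Low-degree approximation).** *Let $f$ map perfect matchings of $N$ points to a Euclidean space, and let $0\le j\le N/4-1$. For uniform $\mathfrak m$ and $\tau$,*
$$\mathbb E\|f-\Pi_jf\|^2\le\frac{N(N-1)}{8(j+1)(N-2j-1)}\;\mathbb E\|f(\mathfrak m)-f(\tau\mathfrak m)\|^2 .$$

*Proof.* The argument is standard, and it suffices to treat scalar $f$. We use two classical facts.

- Functions on perfect matchings decompose under the symmetric group as $\bigoplus_{\lambda\vdash N/2}S^{2\lambda}$, with each Specht module occurring once (Thrall, 1942).
- The average of all transpositions acts on $S^\mu$ by a scalar that increases with $\mu$ in dominance order. For $\mu=(N-i,i)$, the scalar is $1-\frac{2i(N-i+1)}{N(N-1)}$ (Diaconis and Shahshahani, 1981).

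We check that the range of $\Pi_j$ contains $S^{2\lambda}$ whenever $\lambda_1\ge N/2-j$. Map a tabloid of shape $2\lambda$ to the indicator that every pair of $\mathfrak m$ lies within one of its rows. This map is equivariant. Its image lies in the range of $\Pi_j$, because the indicator is a sum over matchings of the at most $2j$ points outside the first row.

Evaluate the image of a polytabloid at the matching that pairs columns $2a-1$ and $2a$ in every row. A column permutation contributes exactly when it acts identically on the two columns of each such pair. It then has sign $+1$. So the map is nonzero on $S^{2\lambda}$, as required.

Consequently, $f-\Pi_jf$ involves only shapes whose first row has length at most $N-2j-2$. All of these are dominated by $(N-i,i)$ with $i=2j+2$. If $\mathsf T$ denotes the averaging operator, then
$$\mathbb E\,(f(\mathfrak m)-f(\tau\mathfrak m))^2=2\langle f,(I-\mathsf T)f\rangle\ge\frac{4i(N-i+1)}{N(N-1)}\,\mathbb E\,(f-\Pi_jf)^2 .\qquad∎$$

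**Lemma A.7 (Counting extensions).** *Let $U$ be a piece, possibly empty, with $|E(U)|+e\le m\le\operatorname{polylog}n$, and let $1\le x\le e$. Given $U\subseteq\mathfrak m$, the expected number of closed $(e,x)$-extensions of $U$ in $\mathfrak m$ is at most*
$$2(d-1)^e\left(\frac{Cm^3}{x^2n}\right)^x .$$

*Proof.* Given $\mathfrak m$, an extension is determined by its set of $2e$ new half-edges. Suppose that $b$ of them are at nodes of $U$. Suppose also that $z$ new nodes have degree two and $y$ have larger degree. Then $z+y=e-x$ and $2e\ge b+2z+3y$, so $b+y\le2x$.

The number of such sets of half-edges is at most
$$\frac{(2dm)^b}{b!}\cdot\frac{\big(n\binom d2\big)^z}{z!}\cdot\frac{(2^dn)^y}{y!}.$$
Each set is matched within itself with probability $(1+o(1))(2e-1)!!\,N^{-e}\le2\cdot2^e\,e!\,N^{-e}$.

We have $\binom d2^z(2/d)^e\le(d-1)^e$ and $e!/z!\le m^{x+y}$. The product of the count and the probability is therefore at most
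$$2(d-1)^e\left(\frac mn\right)^x\frac{(2^dm)^{b+y}}{b!\,y!}.$$
Finally, since $x\le m$,
$$\sum_{b+y\le2x}\frac{(2^dm)^{b+y}}{b!\,y!}=\sum_{i\le2x}\frac{(2^{d+1}m)^i}{i!}\le\left(\frac{Cm}x\right)^{2x}.\qquad∎$$
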